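# Budgeted Bandits at Degenerate Budgets: The Exact Regret Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with $T$ rounds, unknown random costs and hard budgets, with regret measured against the optimal dynamic policy. The model covers multiple plays under one budget and single plays under any number of budgets. For almost every instance with finitely many outcomes, we determine the best coefficient of $\ln T$ in the regret at *every* budget. This includes the degenerate budgets, at which the linear relaxation has many dual solutions. There the coefficient is the value of a Gaussian decision problem in which exploration must be paid for before its price is known. It can exceed the coefficient at all nearby non-degenerate budgets by a factor approaching $d+1$, where $d$ is the number of budgets. We then show that: (1) with one budget, a single policy attains the optimal coefficient on all these instances; (2) with two budgets, no policy does.

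## 1 Introduction

In a budgeted multi-armed bandit, each pull yields a random reward and incurs a random cost, and the player stops when her budget is spent. [Xia *et al.*, 2016] introduced the version with multiple plays. They proved logarithmic upper and lower bounds on the regret and observed that the two coefficients do not match. Adding a deadline and further budgets gives bandits with knapsacks [Badanidiyuru *et al.*, 2013]. Without budgets, the optimal coefficient is known and one policy attains it on all instances [Lai and Robbins, 1985; Graves and Lai, 1997]. We ask what becomes of this theory under hard budgets.

Exact coefficients have been obtained for known costs [Burnetas *et al.*, 2017; Luedtke *et al.*, 2019]. For unknown random costs with a deadline, logarithmic bounds were given by [Flajolet and Jaillet, 2015; Li *et al.*, 2021; Kumar and Kleinberg, 2022] under non-degeneracy conditions on the linear program (LP). [Sankararaman and Slivkins, 2021] treated one budget and a single best arm, against the best fixed distribution. Their sharper bound excludes budgets close to the mean cost of that arm. Their $\sqrt T$ lower bounds use instances that vary with $T$.

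Every instance has degenerate budgets. An advertiser meets one when she sets her monthly budget to the expected spend of her best keyword set. The LP then typically overestimates the optimal reward by order $\sqrt T$, so it cannot serve as the benchmark. For known distributions, this difficulty has been studied in revenue management [Bumpensanti and Wang, 2020; Vera and Banerjee, 2021]. To our knowledge, the exact cost of learning at such budgets has not been determined. Our results fall into three parts.

**Policy Design:** We express the regret, at any budget, through the final pull counts (Lemma 1). This leads to the *Certified Greedy* policy (CG). With $s$ rounds left, CG exploits an action only if it is confident, at level about $1/s$, that the remaining LP uses that action heavily.

**Theoretical Analysis:** We identify the optimal coefficient at every budget (Theorem 2). At a degenerate budget, the fluctuations of the costs decide which dual solution prices the exploration. The player sees these fluctuations only by exploiting, and she may exploit only after exploring. The coefficient is the value of the resulting sequential problem.

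**Special Cases:** With one budget and any number of plays, the coefficient is a two-stage convex program and CG attains it (Corollary 3). Degeneracy can multiply the coefficient by nearly $d+1$ (Example 4). With two budgets, no policy is asymptotically optimal on all generic instances (Theorem 5).

We use several known ideas. Following the largest coordinate of a re-solved LP, and charging only the rounds where this goes wrong, comes from [Vera and Banerjee, 2021]. Accounting by reduced costs and leftover budgets appears in [Li *et al.*, 2021]. Planning exploration after a short warm-up follows [Lattimore and Szepesvári, 2017]. The change of measure is that of [Lai and Robbins, 1985]. Theorem 5 is related to Hodges' superefficiency phenomenon [van der Vaart, 1998].

## 2 The Problem

There are $K$ arms, $d\ge1$ budgets and $T$ rounds. A pull of arm $i$ yields a reward and $d$ costs. These are drawn jointly from a distribution $\nu_i$ on a known finite set $\Omega\subset[0,1]^{1+d}$, independently across arms and rounds. We assume that $\Omega$ affinely spans $\mathbb R^{1+d}$ and that each $\nu_i$ has full support. Bernoulli outcomes, $\Omega=\{0,1\}^{1+d}$, are an example. We call $\nu=(\nu_i)$ an *instance*.

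At each round the player picks an *action*, which is either a set of $L$ arms or the idle action $\emptyset$. She observes the outcome of each pulled arm. Let $\mathcal I$ be the set of actions. The initial budget vector is $Tb$, where $T$ and $b\in(0,\infty)^d$ are known. The first round that overdraws a budget earns nothing and ends the game. Let $R^*$ be the largest expected reward of a policy that knows $\nu$. Then

$$\text{Regret}=R^*-\mathbb E[\text{total reward}].\tag{1}$$

Each action $I$ has a mean reward $r_I$, a mean cost vector $\mu_I^c$, and a *column* $a_I=(1,\mu_I^c)$ whose first coordinate is time. We add one *slack* column for each budget, equal to the corresponding unit vector and with reward $0$. Let $A$ be the matrix of all columns. For a state $u=(s,v)$, with $s$ rounds and budgets $v$ left, define

$$\mathrm{LP}(u)=\max\{r\cdot x: Ax=u,\ x\ge0\}.\tag{2}$$

A vector $\lambda$ is *dual feasible* if $\lambda\cdot a_j\ge r_j$ for all columns $j$. A set $J$ of columns is *efficient* if some dual feasible $\lambda$ is tight on $J$. It is *strictly efficient* if some such $\lambda$ is tight nowhere else.

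An instance is *generic* if any $d+2$ of the vectors $(a_j,r_j)$ are linearly independent. This condition does not involve $b$. We assume throughout that **$L=1$ or $d=1$**, in which case almost every instance is generic (Appendix A). Given $b$, a policy is *consistent* if its regret is $o(T^a)$ for every $a>0$ and every generic instance.

For generic $\nu$, the program (2) has a unique solution $x(u)$. Let $x^*=x(1,b)$, let $S$ be its support, and let $S^\circ$ be the set of non-idle actions in $S$. The budget is *non-degenerate* if $|S|=d+1$, and *degenerate* otherwise.

## 3 Pulling Policy

We first treat known distributions, which gives a formula for the regret. We then design the policy for unknown distributions. Both policies idle whenever some remaining budget is below $L$, so they never overdraw.

### 3.1 Known Distributions

The *reference policy* pulls, in state $u$, an action $I$ with the largest $x_I(u)$.

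The *count vector* $n$ of a run has one coordinate for each column. An action coordinate is the number of pulls completed within budget, with the other rounds counted as idle. A slack coordinate is the budget left over.

An *efficient basis* is an efficient set $J$ of size $d+1$. It determines a dual vector $\lambda^J$ and gaps $\Delta_j^J=\lambda^J\cdot a_j-r_j$. For $z\ge0$, define

$$\ell(z)=\mathrm{LP}(Az)-r\cdot z=\min_{J\text{ efficient basis}}\Delta^J\cdot z.\tag{3}$$

**Lemma 1** *For generic $\nu$ there is a constant $C$ such that, for all large $T$, all budgets and all policies,*

$$|\text{Regret}-\mathbb E\,\ell(n)|\le C\,\frac{\mathbb E\,\ell(n)+\ln T}{(\ln T)^{1/4}}.$$

The proof, in Appendix B, compares each policy with the reference policy on the same outcomes. The minimum in (3) is inside the expectation, so the prices of exploration may differ from run to run.

### 3.2 Certified Greedy Policy

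We need three definitions.

*Information.* A vector $\eta\in\mathbb R_+^{\mathcal I}$ stands for $\eta_I\ln T$ pulls of each action $I$. Let $\mathcal N(J)$ be the set of instances that agree with $\nu$ on every arm belonging to an action of $J$. Define

$$D_\eta(\nu')=\sum_I\eta_I\sum_{i\in I}\mathrm{KL}(\nu_i,\nu_i'),$$

$$G(J)=\{\eta: D_\eta(\nu')\ge1\text{ for all }\nu'\in\mathcal N(J)\text{ under which }J\text{ is inefficient}\}.\tag{4}$$

*The final basis.* Let $\Sigma_j$ be the covariance of the consumption of time and budgets in one pull of action $j$. Let $\xi\sim N(0,\sum_{j\in S^\circ}x_j^*\Sigma_j)$. Let $\mathcal J$ be the set of efficient bases containing $S$. Almost surely there is exactly one $J\in\mathcal J$ with $(A_J^{-1}\xi)_j>0$ for all $j\in J\setminus S$. Denote it by $J(\xi)$.

*Cost.* Define

$$\Psi_J(\eta)=\min\{\Delta^J\cdot\eta':\ \eta'\ge\eta,\ \eta'\in\tfrac12G(J)\},\tag{5}$$

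$$\Gamma^0(\nu,b)=\min_{\eta\in G(S)}\mathbb E\,\Psi_{J(\xi)}(\eta).\tag{6}$$

We choose minimizers with $\eta=0$ on $S$ and $\eta'=\eta$ on $J$.

These definitions reflect two scales. The columns of $S$ are used on the scale $T$, and confirming them takes information $\ln T$. The cost fluctuations then bring in the columns of $J(\xi)\setminus S$ on the scale $\sqrt T$. Confirming those takes information $\frac12\ln T$.

Let $N_i$ be the number of observations of arm $i$, capped at $\ln^3T$. Let $\hat\nu_i$ be the empirical distribution of the first $N_i$ observations. With $s$ rounds left, the confidence set is

$$\mathcal U=\Big\{\nu':\sum_iN_i\,\mathrm{KL}(\hat\nu_i,\nu_i')\le\ln s+(\ln\ln T)^2\Big\}.\tag{7}$$

An action $I$ is *certified* if $x'_I\ge s/(2|\mathcal I|)$ for every $\nu'\in\mathcal U$ and every solution $x'$ of (2) under $\nu'$ at the current state. In a *regular round*, the player pulls a certified action if there is one. Otherwise she makes a *round-robin pull* of the next action in a fixed cyclic order. We omit integer rounding throughout.

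> **Algorithm 1: Certified Greedy (CG)**
>
> 1. Pull every action $\sqrt{\ln T}$ times and call the empirical instance $\tilde\nu$. Let $\tilde S=\{j:\tilde x_j(1,b)\ge1/\ln\ln T\}$. Pull each action of $\tilde S$ another $\ln^2T$ times.
> 2. Solve (6) with $(\tilde\nu,\tilde S)$ in place of $(\nu,S)$ to get $\eta$. Pull each action $I$ another $\eta_I\ln T$ times.
> 3. Play regular rounds until $s_1=\sqrt T\ln\ln T$ rounds remain.
> 4. Let $\tilde J=\{j:\tilde x_j(u)\ge\sqrt T/\ln\ln T\}$. Pull each action of $\tilde J$ another $\ln^2T$ times. Solve (5) with $(\tilde\nu,\tilde J)$ to get $\eta'$. Pull each action $I$ another $(\eta'_I-\eta_I)\ln T$ times.
> 5. Play regular rounds until the end.

Here $\tilde x$ solves (2) under $\tilde\nu$. If a program is undefined, the corresponding exploration is skipped. The coordinates of $\eta$ and $\eta'$ are capped at $\ln T$.

## 4 Theoretical Analysis

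CG chooses $\eta$ before learning anything about $\xi$. A player can sometimes do better, because partial exploration may already make some exploitation safe. For $j\in S^\circ$, define the amount of $j$ *unlocked* by $\eta$:

$$y_j(\eta)=\inf\{x'_j(1,b):\ \nu'\in\mathcal N(S)\text{ generic},\ D_\eta(\nu')<1\}.\tag{8}$$

Fix an integer $m$ and write $\xi=-\sum_{j\in S^\circ}\sum_{k=1}^mZ_{j,k}$, with independent *blocks* $Z_{j,k}\sim N(0,x_j^*\Sigma_j/m)$. A *plan* starts from $\eta=0$ and makes finitely many moves of two kinds:

- It raises coordinates of $\eta$ outside $S$, staying below some fixed bound.
- It observes the next unobserved block $Z_{j,k}$ of some $j$. This is allowed only if $kx_j^*/m\le y_j(\eta)$.

Moves may depend on the observed blocks and on private randomness. The plan must end with $\eta\in G(S)$. Define

$$\Gamma^*(\nu,b)=\inf_{m,\ \text{plans}}\mathbb E\,\Psi_{J(\xi)}(\eta_{\rm final}).\tag{9}$$

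Plans that observe no block show that $\Gamma^*\le\Gamma^0$.

**Theorem 2** *Let $\nu$ be generic and let $b\in(0,\infty)^d$ be arbitrary.*

*(a) Every consistent policy has $\liminf_{T\to\infty}\text{Regret}/\ln T\ge\Gamma^*(\nu,b)$.*

*(b) For every $\epsilon>0$, some policy has regret $O(\ln T)$ on every generic instance and has $\limsup_{T\to\infty}\text{Regret}/\ln T\le\Gamma^*(\nu,b)+\epsilon$ on $\nu$.*

*(c) CG has $\limsup_{T\to\infty}\text{Regret}/\ln T\le\Gamma^0(\nu,b)$.*

Thus $\Gamma^*(\nu,b)$ is exactly the infimum of the coefficients that consistent policies achieve on $\nu$. The policy in (b) is tuned to $\nu$, and Theorem 5 shows that this cannot be avoided in general.

*Proof outline:* The complete proof is in Appendices C and D.

∘ *Step 1: Locate the final counts.* For any policy with logarithmic regret, the minimum in (3) is attained at $J(\xi_T)$ with probability tending to one. Here $\xi_T$ is the normalized cost fluctuation, which does not depend on the policy.

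∘ *Step 2: Turn a policy into a plan.* A consistent policy cannot exploit an action beyond its unlocked amount. A plan can therefore simulate the policy, feeding it the Gaussian blocks with a delay of one block.

∘ *Step 3: Turn a plan into a policy.* Certification keeps the regret logarithmic on every generic instance. After the planned exploration, only $o(\ln T)$ round-robin pulls are needed.

## 5 Special Cases

At a non-degenerate budget, $J(\xi)=S$. Hence $\Gamma^*=\Gamma^0=\min_{\eta\in G(S)}\Delta^S\cdot\eta$, a program of the usual Graves–Lai form.

At the other extreme, suppose $S=\{j\}$. If $\eta\notin G(S)$, some generic $\nu'\in\mathcal N(S)$ with $D_\eta(\nu')<1$ makes $j$ inefficient, so $y_j(\eta)=0$. No block can be observed before $\eta\in G(S)$, and again $\Gamma^*=\Gamma^0$.

### 5.1 One Budget with Multiple Plays

When $d=1$, these are the only two cases. At a degenerate budget, the sign of the cost fluctuation selects one of two bases, $J_-$ or $J_+$.

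**Corollary 3** *Let $d=1$ and let $L$ be arbitrary. For every generic $\nu$ and every $b>0$, CG satisfies $\text{Regret}/\ln T\to\Gamma^*(\nu,b)$, and no consistent policy does better. At a degenerate budget,*

$$\Gamma^*(\nu,b)=\min_{\eta\in G(S)}\tfrac12\big[\Psi_{J_-}(\eta)+\Psi_{J_+}(\eta)\big].$$

For small $b$ the deadline does not bind. Then $S$ consists of $\emptyset$ and the action with the best ratio $\varrho^*$ of reward to cost, and $\Delta_I^S=\varrho^*\mu_I^c-r_I$ is the gap used by [Xia *et al.*, 2016].

### 5.2 Several Budgets with Single Plays

The coefficient at a degenerate budget can be much larger than those of its neighbours.

**Example 4** *For every $d\ge1$ and $\epsilon>0$, there are a generic Bernoulli instance $\nu$ and a budget $b$ such that $\Gamma^*(\nu,b)\ge(d+1-\epsilon)\,\Gamma^*(\nu,b')$ for all non-degenerate $b'$ near $b$. All these coefficients are positive.*

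A plan observes fluctuations around the true means. A policy that does not know these means to accuracy $T^{-1/2}$ may be unable to do the same.

**Theorem 5** *Let $d=2$, $L=1$, $K=4$, $\Omega=\{0,1\}^3$ and $b=(3/8,1/2)$. For every consistent policy there is a generic instance $\nu$ on which*

$$\limsup_{T\to\infty}\text{Regret}/\ln T>\Gamma^*(\nu,b).$$

By Theorem 2(b), every consistent policy is therefore strictly beaten on some instance by another consistent policy. Example 4 and Theorem 5 are proved in Appendix E.

## 6 Conclusion and Future Work

We determined the optimal logarithmic regret at every budget for generic instances with finitely many outcomes. One policy attains it everywhere with one budget, and this already fails with two.

Three questions remain. (1) When both $L$ and $d$ exceed one, distinct mixtures of actions can tie for structural reasons, which our assumption excludes. (2) We have not addressed the running time of CG. (3) It would be useful to know the best coefficient that one policy can attain on almost all instances for which a given budget is degenerate.

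## References

[Badanidiyuru *et al.*, 2013] A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. In *FOCS*, 2013.

[Bumpensanti and Wang, 2020] P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 2020.

[Burnetas *et al.*, 2017] A. Burnetas, O. Kanavetas, and M. Katehakis. Asymptotically optimal multi-armed bandit policies under a cost constraint. *Probability in the Engineering and Informational Sciences*, 2017.

[Flajolet and Jaillet, 2015] A. Flajolet and P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.

[Graves and Lai, 1997] T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.

[Kumar and Kleinberg, 2022] R. Kumar and R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. In *NeurIPS*, 2022.

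[Lai and Robbins, 1985] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[Lattimore and Szepesvári, 2017] T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *AISTATS*, 2017.

[Li *et al.*, 2021] X. Li, C. Sun, and Y. Ye. The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks. In *ICML*, 2021.

[Luedtke *et al.*, 2019] A. Luedtke, E. Kaufmann, and A. Chambaz. Asymptotically optimal algorithms for budgeted multiple play bandits. *Machine Learning*, 2019.

[Sankararaman and Slivkins, 2021] K. A. Sankararaman and A. Slivkins. Bandits with knapsacks beyond the worst case. In *NeurIPS*, 2021.

[van der Vaart, 1998] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[Vera and Banerjee, 2021] A. Vera and S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*, 2021.

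[Xia *et al.*, 2016] Y. Xia, T. Qin, W. Ma, N. Yu, and T.-Y. Liu. Budgeted multi-armed bandits with multiple plays. In *IJCAI*, 2016.

## Appendix

We write $|\cdot|$ for the $\ell_1$ norm, and $C,c$ for positive constants that do not depend on $T$. The symbols $x',A',\ell',\mathrm{LP}',\mathbb P',\mathbb E'$ refer to the instance $\nu'$. "W.h.p." means with probability tending to one. The vector $\eta+\epsilon$ has $\epsilon$ added to each coordinate.

### A Facts about the Linear Program

*Genericity.* Each determinant in the definition is a polynomial in the means, and we check that it is not identically zero.

- For $L=1$, the idle and slack columns are distinct unit vectors. The other vectors $(a_j,r_j)$ vary independently in an open subset of an affine hyperplane that spans $\mathbb R^{d+2}$.
- For $d=1$, three distinct actions have affinely independent indicator vectors. For two actions and the slack column, the determinant is $\pm(r_I-r_{I'})$.

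So almost every instance is generic. If $\nu$ is generic, these polynomials are nonzero at $\nu\in\mathcal N(J)$. Hence generic instances are dense in $\mathcal N(J)$.

*Continuity.* All means are positive. If $\mu$ is the smallest mean cost of an arm, duality gives

$$\mathrm{LP}(s,v)=\min_{\theta\in[0,1/\mu]^d}\Big\{\theta\cdot v+s\max_I(r_I-\theta\cdot\mu_I^c)\Big\}.$$

So the value is continuous in $(\nu,u)$ and Lipschitz in $u$. A set $J$ is efficient exactly when $\mathrm{LP}(A\mathbf 1_J)=r\cdot\mathbf 1_J$. Inefficiency is therefore an open condition, and (4) is unchanged if restricted to generic $\nu'$. Strict efficiency of a linearly independent set is also an open condition.

*Structure.* Let $\nu$ be generic. The vectors $(a_j,r_j)$ that are tight at a dual feasible $\lambda$ lie in the hyperplane $r=\lambda\cdot a$. So there are at most $d+1$ of them, and their columns are independent.

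It follows that $x(u)$ is unique and that $\Delta_j^J>0$ for $j\notin J$. Every efficient set lies in an efficient basis and, by perturbing $\lambda$, is strictly efficient. The efficient sets are thus the same for all instances near $\nu$. We use five facts.

**(F1)** The map $x(\cdot)$ is Lipschitz, being continuous and piecewise linear. If $z$ has efficient support, then $x(Az)=z$.

**(F2)** $|z-x(Az)|\le C\ell(z)$. Indeed, let $J$ be an optimal basis for $Az$. Then $\ell(z)=\Delta^J\cdot z$ controls the coordinates of $z$ outside $J$, and these determine the difference on $J$.

**(F3)** If $z_I\ge1$ and $x_I(Az)\ge1$, then $\ell(z)=\ell(z-\mathbf 1_{\{I\}})$. This follows by applying (F1) to $x(Az)-\mathbf 1_{\{I\}}$.

**(F4)** For $\nu'$ near $\nu$, $|x'(u)-x(u)|\le C|\nu'-\nu|s$. Indeed, $x'(u)$ has efficient support under $\nu$, and $|Ax'(u)-u|\le C|\nu'-\nu|s$.

**(F5)** $J(\xi)$ is well defined, each $J\in\mathcal J$ has positive probability, and each column outside $S$ is missing from some $J\in\mathcal J$.

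To prove (F5), take any $v$ and a small $t>0$. An optimal basis for $(1,b)+tv$ contains $S$ and has $(A_J^{-1}v)_j\ge0$ on $J\setminus S$. For almost every $v$ the inequalities are strict, and then $J$ is unique.

These conditions depend only on $v$ modulo the span of the columns of $S$. On that quotient, $\xi$ has a positive density. This is because $S^\circ\ne\emptyset$, its columns have time coordinate $1$, and the cost covariances are positive definite. Finally, taking $v$ near $-a_j$ gives a basis that omits $j\notin S$.

For efficient $J$, the set $G(J)$ is closed and upward closed. It is nonempty because $J$ remains efficient near $\nu$. Hence $\Psi_J$ is finite, nondecreasing and Lipschitz.

**Lemma 6** *Let $J$ be efficient under the generic instance $\nu$, and let $M,\epsilon>0$.*

*(i) Let $\mathcal K$ consist of those $\nu'\in\mathcal N(J)$ with $D_{\eta+\epsilon}(\nu')\le1$ for some $\eta\in G(J)$, $|\eta|\le M$. Then $\mathcal K$ is compact, and $J$ is strictly efficient throughout $\mathcal K$.*

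*(ii) Let $\tilde G(J)$ be (4) computed at $\tilde\nu$. If $\tilde\nu$ is close enough to $\nu$ and $|\eta|\le M$, then $\eta\in G(J)$ implies $\eta+\epsilon\in\tilde G(J)$, and $\eta\in\tilde G(J)$ implies $\eta+\epsilon\in G(J)$.*

*Proof.* (i) Compactness follows from $\mathrm{KL}(\nu_i,\nu_i')\le1/\epsilon$ and the closedness of $G(J)$. For $\nu'\in\mathcal K$ we have $D_\eta(\nu')<1$, so $J$ is efficient in a neighbourhood of $\nu'$ within $\mathcal N(J)$.

Call an arm *free* if it lies in no action of $J$. Raise the mean rewards of the free arms slightly, keeping their mean costs fixed. A dual vector for the raised instance gives a $\lambda_1$ that is feasible under $\nu'$, tight on $J$, and strict on every action containing a free arm.

Let $\lambda_2$ witness strict efficiency under $\nu$. It is strict on the remaining columns outside $J$, which are the same under $\nu$ and $\nu'$. For small $t>0$, the vector $(1-t)\lambda_1+t\lambda_2$ witnesses strict efficiency under $\nu'$.

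(ii) Suppose the first implication fails along a sequence $\tilde\nu\to\nu$. The violating instances have a limit point in $\mathcal K$. This contradicts (i), since strict efficiency is open.

For the second implication, it suffices to show that any limit $\eta$ of points of $\tilde G(J)$ lies in $G(J)$. Otherwise, take a violating $\nu'$ and replace its non-free arms by those of $\tilde\nu$. By openness, this eventually violates the definition of $\tilde G(J)$. □

### B Proof of Lemma 1

Give each action an infinite i.i.d. *tape* of outcomes, read in order. Let $W(n)$ be the centered sum of consumption and reward over the first $n_I$ entries of each tape $I$. Let $W^c(n)$ be its consumption part, and let $R(n)$ be the total reward. Every count vector satisfies

$$An+W^c(n)=T(1,b).\tag{10}$$

Let $\mathcal E$ be the event that, for every $k$, any $k$ consecutive entries among the first $T$ of any tape have centered sum of norm at most $C\sqrt{k\ln T}$. By Hoeffding's inequality, we can arrange $\mathbb P(\mathcal E)\ge1-T^{-2}$.

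Consider a policy that never overdraws. Let $u^s$ be its state with $s$ rounds left. Let $z^s$ count the pulls in the last $s$ rounds, together with the final slack. Then $u^s=Az^s+M_s$, where $M_s$ is a sum of $s$ bounded martingale differences.

Let $s_0$ be the largest $s$ with $|M_s|>cs^{2/3}$, or $0$ if there is none. Here $c$ is a small constant. Azuma's inequality gives $\mathbb Es_0\le C$.

Call a round *good* if its action satisfies $x_I(u^s)\ge s^{2/3}$, and *bad* otherwise. Forced idle rounds have $x_\emptyset(u^s)\ge s-C$, so they are good once $s\ge C$.

**Lemma 7** *For every $s$, $\ell(z^s)\le C(1+s_0+\text{number of bad rounds among the last }s)$.*

*Proof.* We have $\ell(z^0)=0$, and each round changes $\ell$ by at most $C$. In a good round with $s>\max(s_0,C)$, (F1) gives $x_I(Az^s)\ge s^{2/3}/2\ge1$. By (F3), such a round leaves $\ell$ unchanged. □

*Proof of Lemma 1.* Let $\bar n$ be the count vector of the reference policy, and let $z^s$ and $s_0$ refer to that policy. All its rounds with $s\ge C$ are good, so $\mathbb E\ell(\bar n)\le C$.

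Run any other policy on the same tapes. Put $k=|n-\bar n|$ and $e=|W(n)-W(\bar n)|$. By (10), $|A(n-\bar n)|\le e$. Then (F1), (F2) and (3) give

$$k\le C(\ell(n)+\ell(\bar n)+e),\qquad |R(\bar n)-R(n)-\ell(n)+\ell(\bar n)|\le Ce.\tag{11}$$

Let $w=(\ln T)^{3/2}$. We bound $\mathbb Ee$ in two cases.

*Case $k>w$.* On $\mathcal E$ we have $e\le C\sqrt{k\ln T}\le Ck(\ln T)^{-1/4}$. For large $T$, (11) then gives $e\le C(\ell(n)+\ell(\bar n))(\ln T)^{-1/4}$. The complement of $\mathcal E$ contributes $o(1)$ to the expectation.

*Case $k\le w$.* The event $s_0>w$ contributes at most $Cw\,\mathbb P(s_0>w)\le C$. Suppose $s_0\le w$, and let $C_1$ be a large constant. If the reference policy pulls a non-idle action $I$ with $s\ge C_1w$ rounds left, then (F1), (F2) and Lemma 7 give

$$z_I^s\ge s/|\mathcal I|-Cs^{2/3}-C(1+w)\ge w+1.$$

Let $p_I$ be the number of its pulls of $I$ before the last $C_1w$ rounds. Applying the display to the last of these pulls shows that $p_I=0$ or $\bar n_I\ge p_I+w$. Hence both $n_I$ and $\bar n_I$ lie in $[p_I,\,p_I+(C_1+1)w]$.

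The entries after position $p_I$ are unread at a fixed round, so they are still i.i.d. By Doob's inequality, this case contributes $O(\sqrt w)$.

Together, the two cases give $\mathbb Ee\le C(\mathbb E\ell(n)+\ln T)(\ln T)^{-1/4}$. By (11), the lemma holds with $\mathbb ER(\bar n)$ in place of $R^*$. Since $\ell\ge0$, applying this to all policies gives $0\le R^*-\mathbb ER(\bar n)\le C(\ln T)^{3/4}$. □

Define $\xi_T=-W^c(Tx^*)/\sqrt T$. It converges in law to $\xi$.

**Lemma 8** *Suppose $\mathbb E\ell(n)=O(\ln T)$, and let $J=J(\xi_T)$. Then $n=Tx^*+O_P(\sqrt T)$, and w.h.p. $\ell(n)=\Delta^J\cdot n$. Moreover, $\min_{j\in J}n_j/\sqrt T$ is bounded away from zero in probability.*

*Proof.* Doob's inequality gives $W(n)=O_P(\sqrt T)$. By (F2), $n=x(An)+O_P(\ln T)$. So (10) and (F1) give the first claim.

On $\mathcal E$ it follows that $W(n)-W(Tx^*)=o_P(\sqrt T)$. Hence

$$A_J^{-1}An=Tx_J^*+\sqrt T\,A_J^{-1}\xi_T+o_P(\sqrt T).$$

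W.h.p. this vector is positive, so $J$ is optimal for $An$. Both remaining claims follow. □

### C Proof of Theorem 2(a)

Fix a consistent policy. We may assume that the lower limit is finite, and pass to a subsequence attaining it. Lemma 1 gives $\mathbb E\ell(n)=O(\ln T)$, and $\mathbb E'\ell'(n)\le T^{o(1)}$ for every generic $\nu'$.

#### C.1 Change of Measure

Let $N(\tau)$ be the vector of action counts at a stopping time $\tau$. Let $E$ be an event determined at $\tau$, and let $\beta'<\beta$. Then

$$D_{N(\tau)}(\nu')\le\beta'\ln T\text{ on }E\quad\text{and}\quad\mathbb P'(E)\le T^{-\beta+o(1)}\quad\Longrightarrow\quad\mathbb P(E)\to0.\tag{12}$$

Indeed, on $E$ each action that distinguishes the two instances has $O(\ln T)$ pulls. By the maximal law of large numbers, the log-likelihood ratio there is at most $\beta'\ln T+o_P(\ln T)$. So $\mathbb P(E)\le T^{(\beta+\beta')/2}\mathbb P'(E)+o(1)$.

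We apply (12) with two estimates, valid for generic $\nu'$:

$$\mathbb P'\{n_j\ge Tx_j'(1,b)+T/\ln T\}\le T^{-1+o(1)},\tag{13}$$

$$\mathbb P'\{\min_{j\in J}n_j\ge\sqrt T/\ln T\}\le T^{-1/2+o(1)}\quad\text{if }J\text{ is inefficient under }\nu'.\tag{14}$$

For (13), the event $\mathcal E$ for $\nu'$ implies $|n-Tx'(1,b)|\le C(\ell'(n)+\sqrt{T\ln T})$. For (14), each efficient basis of $\nu'$ omits a column of $J$, so $\ell'(n)\ge c\min_{j\in J}n_j$. Markov's inequality gives both estimates.

#### C.2 Constructing a Plan

Fix $\epsilon>0$. For counts $N$, define the rounded vector $[N]$ by $[N]_I=\epsilon(\lceil N_I/(\epsilon\ln T)\rceil+1)$ outside $S$, and $[N]_I=0$ on $S$.

**(S1)** *There is an integer $m_0$ such that $\eta\in G(S)$ whenever $\eta\ge\epsilon$ outside $S$ and $y_j(\eta)\ge(1-1/m_0)x_j^*$ for all $j\in S^\circ$.*

Take a generic $\nu'\in\mathcal N(S)$ with $D_\eta(\nu')<1$. Its mean costs are bounded below in terms of $\epsilon$. Its solution $x'=x'(1,b)$ is at least $(1-1/m_0)x^*$ on $S^\circ$.

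Under $x^*$, the actions of $S^\circ$ exhaust either time or some budget, since rewards are positive. So $x'$ has room for only $C_\epsilon/m_0$ additional non-idle mass, and $|x'-x^*|\le C_\epsilon/m_0$. For large $m_0$, the support of $x'$ contains $S$. Thus $S$ is efficient under $\nu'$.

**(S2)** *Let $\tau$ be the first time at which every $j\in S^\circ$ has $(1-1/m_0)x_j^*T$ completed pulls. Then $\tau$ exists w.h.p., and $[N(\tau)]$ is bounded in probability.*

Existence follows from Lemma 8. Fix $I\notin S$ and $j\in S^\circ$. By (F5), choose $J\in\mathcal J$ omitting $I$. Let $E$ be the event that $j$ is the last action to reach its threshold and $N_I(\tau)>M\ln T$.

The event $E$ does not depend on the entries of tape $j$ beyond the threshold. Condition on all other randomness, and let $\zeta$ be its contribution to $\xi_T$. The region for $J$ is a nonempty open cone. So if $|\zeta|\le Q$, the central limit theorem gives $J(\xi_T)=J$ with conditional probability at least some $p(Q)>0$, for large $T$.

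On $E\cap\{J(\xi_T)=J\}$, Lemma 8 gives $\ell(n)\ge cM\ln T$, apart from an event of vanishing probability. Therefore

$$\mathbb P(E)\le\mathbb P(|\zeta|>Q)+\frac{C}{p(Q)M}+o(1).$$

Choose $Q$ large and then $M$ large. In particular, we can fix $M$ with $\limsup_T\mathbb P(|[N(\tau)]|>M)\le\epsilon$.

**(S3)** *The plan.* Let $m$ be a multiple of $m_0$. Cut the first $x_j^*T$ entries of each tape $j\in S^\circ$ into $m$ equal segments.

For $k<m$, couple segment $k+1$ with $Z_{j,k}$ so that its centered consumption, divided by $\sqrt T$, is $Z_{j,k}+o_P(1)$. The central limit theorem and Skorokhod's representation allow this, independently for each pair $(j,k)$. All other entries are drawn privately.

The plan simulates the policy on these tapes. When action $j$ completes segment $k<m$, the plan raises $\eta$ to the current $[N]$ and observes $Z_{j,k}$. It then draws segment $k+1$ from its conditional law. It stops at $\tau$.

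The simulation *fails* if $|[N]|$ would exceed $M$, if an observation is not allowed, or if $\tau$ is never reached. In that case the plan adds a fixed $\bar\eta\in G(S)$ to its current vector and stops. By (S1), this is a valid plan.

We show that a forbidden observation has vanishing probability. There are finitely many triples $(j,k,\eta)$ with $\eta$ on the grid, $|\eta|\le M$ and $y_j(\eta)<kx_j^*/m$. For each of them, (8) supplies a generic $\nu'$ with $D_\eta(\nu')<1$ and $x_j'(1,b)<kx_j^*/m$. By (12) and (13), the probability of completing that segment with $[N]=\eta$ tends to zero. So the failure probability is at most $\epsilon+o(1)$.

**(S4)** *Its cost.* Continue the simulated run to its end. Let $\eta'$ be its final rounded vector, and let $J=J(\xi_T)$.

Membership of $\eta'$ in $\frac12G(J)$ depends only on its coordinates outside $J$. These lie on a grid and are bounded in probability by Lemma 8. For each value outside $\frac12G(J)$, choose a generic $\nu'\in\mathcal N(J)$ that makes $J$ inefficient and has $D_{\eta'}(\nu')<1/2$. By Lemma 8, (12) and (14), that value has vanishing probability. So w.h.p. $\eta'\in\frac12G(J)$.

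Let $\eta^-\le\eta'$ be the plan's last vector before any addition of $\bar\eta$. W.h.p.,

$$\Psi_J(\eta^-)\le\Delta^J\cdot\eta'\le\ell(n)/\ln T+C\epsilon.$$

Up to $o_P(1)$, the vectors $\xi$ and $\xi_T$ differ only by the first segments and the last Gaussian blocks. These have variance $O(1/m)$. Hence $\mathbb P(J(\xi)\ne J(\xi_T))\le\delta_m+o(1)$, with $\delta_m\to0$. Since the plan is bounded,

$$\Gamma^*\le\mathbb E\ell(n)/\ln T+C\epsilon+C(1+M)\delta_m+o(1).$$

Here $C$ does not depend on $\epsilon$, $M$ or $m$, and $M$ does not depend on $m$. Let $T\to\infty$, then $m\to\infty$, then $\epsilon\to0$, and apply Lemma 1. □

### D Proofs of the Upper Bounds

#### D.1 The Number of Bad Rounds of CG

Let $H$ be the maximum of $\sum_iN_i\mathrm{KL}(\hat\nu_i,\nu_i)$ over all sample sizes $N_i\le\ln^3T$. A given collection of empirical distributions has probability at most $\exp(-\sum_iN_i\mathrm{KL}(\hat\nu_i,\nu_i))$. A union bound gives

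$$\mathbb P(H>h)\le(2+\ln^3T)^{K|\Omega|}e^{-h}.\tag{15}$$

Summing over $s$ shows that the expected number of rounds with $\nu\notin\mathcal U$ is $o(1)$. When $\nu\in\mathcal U$ and $s\ge C$, certified pulls are good.

Let $\mathcal A$ be the event that $\tilde\nu$ and all later empirical instances are within $(\ln T)^{-1/8}$ of $\nu$. By Hoeffding's inequality, $\mathbb P(\mathcal A^c)$ is smaller than every power of $1/\ln T$. Steps 1, 2 and 4 have $O(\ln^2T)$ rounds, so their contribution outside $\mathcal A$ is negligible.

On $\mathcal A$, (F4) gives $\tilde S=S$. It also shows that the batches of $\ln^2T$ pulls in Steps 1 and 4 are good.

The probabilities $\mathbb P(J(\xi)=J)$ and the gaps are continuous in the estimated parameters. By (F5), every coordinate of $\eta$ outside $S$ has positive expected cost. Lemma 6(ii) therefore shows that, on $\mathcal A$, the computed vectors are bounded and satisfy

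$$\eta+o(1)\in G(S),\qquad\mathbb E_\xi\Psi_{J(\xi)}(\eta)\le\Gamma^0+o(1).\tag{16}$$

Likewise, whenever $\tilde J$ is an efficient basis,

$$\eta'+o(1)\in\tfrac12G(\tilde J),\qquad\Delta^{\tilde J}\cdot\eta'\le\Psi_{\tilde J}(\eta)+o(1).\tag{17}$$

Suppose $H\le3\ln T$, which fails with probability at most $T^{-2}$. After $C\ln T$ round-robin cycles, Pinsker's inequality places $\mathcal U$ in a small neighbourhood of $\nu$. By (F4), the action with the largest $x_I(u)$ is then always certified.

So the number of bad rounds is at most $C\ln T$ plus a variable of expectation $o(\ln T)$. By Lemma 7, the same holds for $\ell(n)$. Lemma 8 applies, and it remains only to bound $\ell(n)/\ln T$ in probability.

#### D.2 Proof of Theorem 2(c)

Let $J=J(\xi_T)$. W.h.p., the event $\mathcal A$ holds, $\nu\in\mathcal U$ in every round, and $s_0\le\ln T$. Also $\ell(z^s)\le\Delta^J\cdot n=O_P(\ln T)$. Thus, uniformly for $s\ge\ln^2T$,

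$$x(u^s)=z^s+O_P(\ln T)+O(s^{2/3}).\tag{18}$$

**(S1)** *W.h.p. $\tilde J=J$.* Outside $S$ we have $z_j^s\le n_j=O_P(\sqrt T)$, which is $o_P(s_1)$. By (18), no action outside $S$ is certified in Step 3. Now consider $z^{s_1}_j$ in three cases.

- If $j\notin J$, it is $O_P(\ln T)$.
- If $j\in J\setminus S$, it is $n_j-O_P(\ln T)$, which has order $\sqrt T$ by Lemma 8.
- If $j\in S$, it is at least $cs_1$. If $j$ has a certified pull in Step 3, apply (18) to the last such pull. Only $O_P(\ln T)$ further pulls of $j$ occur in that step. If $j$ has no certified pull, then $z_j^{s_1}$ has order $T$.

By (18) and (F4), the threshold in Step 4 separates $J$ from its complement.

**(S2)** *There are $o_P(\ln T)$ round-robin pulls.* If $s\le\ln^2T$, the level in (7) is $o(\sqrt{\ln T})$. The warm-up alone then shrinks $\mathcal U$ to within $o(1)$ of $\nu$, and (F4) gives a certified action.

For larger $s$, fix $\epsilon>0$ and suppose that $\epsilon\ln T$ round-robin cycles have been completed. Put $J_0=S$ in Step 3 and $J_0=J$ in Step 5. The level in (7) is at most $(1+o(1))\ln T$ in Step 3, and at most $(\frac12+o(1))\ln T$ in Step 5. The arms of $J_0$ have at least $\ln^2T$ observations.

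By (16), (17) and lower semicontinuity of KL, the set $\mathcal U$ lies within $o(1)$ of a compact set $\mathcal K$ as in Lemma 6(i). So each $\nu'\in\mathcal U$ has a uniformly bounded dual vector $\lambda'$ that is tight on $J_0$ and has gaps at least $c$ elsewhere.

Let $z$ be the restriction of $z^s$ to $J_0$. In both steps, the mass of $z^s$ outside $J_0$ is $o(s)$, uniformly and w.h.p. Hence $|u^s-A'z|=o(s)$. Any optimal solution $x'$ under $\nu'$ then satisfies

$$c\sum_{j\notin J_0}x_j'\le\lambda'\cdot u^s-\mathrm{LP}'(u^s)=\lambda'\cdot A'z-\mathrm{LP}'(A'z)+o(s)=o(s).$$

The columns of $J_0$ are independent, so $x'=z^s+o(s)$. Some action has $z_I^s\ge s/|\mathcal I|$, and it is certified. No further round-robin pull occurs. Since $\epsilon$ was arbitrary, (S2) follows.

**(S3)** Let $s_2$ be the number of rounds left when Step 5 begins. By (S2) and Lemma 7, $\ell(z^{s_2})=o_P(\ln T)$. The coordinates of $z^{s_2}$ on $J$ exceed $\sqrt T/\ln T$ w.h.p., so the minimum in (3) is attained at $J$.

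Before Step 5, an action $I\notin J$ is pulled $\eta_I'\ln T+o_P(\ln T)$ times. By (17),

$$\ell(n)/\ln T\le\Psi_{J(\xi_T)}(\eta)+o_P(1).\tag{19}$$

The vector $\eta$ depends only on the warm-up, which contributes $o(1)$ to $\xi_T$. So (16), (19), Section D.1 and Lemma 1 prove (c). □

#### D.3 Proof of Theorem 2(b)

Denote the target instance by $\nu^\circ$. In this section, $S$, $x^*$, $D$ and $y$ refer to $\nu^\circ$. Fix a plan with cost at most $\Gamma^*+\epsilon$, and a small $\delta>0$.

If $|\tilde\nu-\nu^\circ|\le(\ln T)^{-1/8}$, replace Step 2 of CG by the following execution of the plan.

1. Initially, and whenever the plan raises $\eta$, bring the exploratory pulls of each $I\notin S$ up to $(\eta_I+\epsilon)\ln T$.
2. Before each observation of a block, test whether $|\hat\nu-\nu^\circ|\le(\ln T)^{-1/8}$. If not, go to Step 3 of CG.
3. To observe $Z_{j,k}$, pull $j$ exactly $(1-\delta)x_j^*T/m$ times. Couple the consumption, centered under $\nu^\circ$ and divided by $\sqrt{(1-\delta)T}$, with $Z_{j,k}$ as in Appendix C. Draw $Z_{j,k}$ from its conditional law given these outcomes.

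Step 4 uses the exploration vector reached in this way.

Let the true instance be any generic $\nu$. We show that the pulls in item 3 are good, except on an event of probability $o(1/T)$. At any observation, one of three cases holds.

- *$\nu$ differs from $\nu^\circ$ on an arm of $S$.* Passing the test forces $H\ge c\ln^2T$.
- *The two agree on these arms and $D_\eta(\nu)\ge1$.* Passing the test forces $H\ge(1+c\epsilon)\ln T$.
- *The two agree on these arms and $D_\eta(\nu)<1$.* By (8), the block pulls through the end of this block are at most $(1-\delta)Tx^\nu$ coordinatewise, where $x^\nu$ is the solution at $(1,b)$ under $\nu$. On $\mathcal E$, (F1) gives $x_j(u)\ge\delta Tx_j^*/m-O(\sqrt{T\ln T})$. So the pulls are good.

By (15), passing the test in either of the first two cases has probability $o(1/T)$. The plan is bounded, so the conclusion of Section D.1 still holds. The regret is therefore $O(\ln T)$ on every generic instance.

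Under $\nu^\circ$, all tests pass w.h.p., and the plan ends in $G(S)$. Each $j\in S^\circ$ still has order $T$ pulls ahead of it. So Section D.2 gives (19) with $\eta_{\rm final}+\epsilon$ in place of $\eta$.

Finally, $\xi_T-\xi=O_P(\sqrt\delta)+o_P(1)$. For small $\delta$, the bases $J(\xi_T)$ and $J(\xi)$ agree with probability arbitrarily close to one. The upper limit is then at most $\Gamma^*+C\epsilon$, and rescaling $\epsilon$ proves (b). □

### E Proofs for the Special Cases

#### E.1 Nearly Flat Instances

Both examples have $L=1$ and independent Bernoulli coordinates. Besides the arms of $S$, there are $q=d+2-|S|$ *outer* arms. The average of the outer columns lies in the span of the columns of $S$, and this is their only dependency modulo that span. For a small $g>0$, the mean rewards are

$$r_i=\frac14+\frac1{2d}\sum_k\mu_{i,k}^c+g\,\mathbb I\{i\in S\}.$$

We perturb all mean rewards, and the mean costs of the outer arms, by $O(g^2)$ to make the instance generic. Here $o_g(1)$ denotes a term that vanishes as $g\to0$.

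Each basis in $\mathcal J$ omits one outer arm, whose gap is $(1+o_g(1))qg$. Let $Y$ be the reward minus $1/(2d)$ times the sum of the costs. Let $\sigma_i^2$ be its variance under outer arm $i$.

Take $\nu'\in\mathcal N(S)$ within $O(g)$ of $\nu$, and let it shift the mean of $Y$ on arm $i$ by $\delta_i$. The outer columns still have a positive dependency modulo $S$, with weights $1/q+O(g)$. A dual vector tight on $S$ can satisfy all outer constraints exactly when the weighted sum of their gaps is nonnegative. Such a vector is close to $(\frac14,\frac1{2d},\dots,\frac1{2d})$, so the idle and slack constraints hold too. Hence $S$ is inefficient exactly when

$$\sum_i\delta_i>qg+O(g^2).$$

By the quadratic expansion of KL, the cheapest shift $\delta_i$ has divergence $(1+o_g(1))\delta_i^2/(2\sigma_i^2)$. We obtain three consequences.

1. Shifting all outer arms by $(1+o_g(1))g$ makes $S$ inefficient. So every $\eta\in G(S)$ has $\sum_i\eta_i/\sigma_i^2\ge(2-o_g(1))/g^2$.
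2. Suppose all outer $\eta_i$ have order $g^{-2}$ and $\sum_i\sigma_i^2/\eta_i\le(1-\epsilon)q^2g^2/2$. Then $\eta\in G(S)$ for small $g$. Indeed, $D_\eta(\nu')<1$ confines $\nu'$ to distance $O(g)$, and the Cauchy–Schwarz inequality bounds $\sum_i\delta_i$.
3. If $J$ omits $i$, then $G(J)$ is given by $\eta_i\ge(2+o_g(1))\sigma_i^2/(qg)^2$.

#### E.2 Proof of Example 4

Let $S$ be one arm with mean cost $b=(\frac12,\dots,\frac12)$. Put the $q=d+1$ outer mean costs at the vertices of a small regular simplex centered at $b$. By symmetry, each basis in $\mathcal J$ has probability $1/q+o_g(1)$.

Since $|S|=1$, we have $\Gamma^*=\Gamma^0$. Consequence 1 gives

$$\Gamma^*(\nu,b)\ge(2-o_g(1))\min_i\sigma_i^2/g.$$

A nearby non-degenerate $b'$ has its basis in $\mathcal J$. Consequence 3 gives

$$\Gamma^*(\nu,b')\le(2+o_g(1))\max_i\sigma_i^2/(qg).$$

The variances approach a common positive value as the simplex shrinks. Choose the simplex small, and then $g$ small. □

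#### E.3 Proof of Theorem 5

Define $\nu^h$ by the mean costs

$$\mu_1^c=(\tfrac14,\tfrac12+h),\quad\mu_2^c=(\tfrac34,\tfrac12-3h),\quad\mu_3^c=(\tfrac12,\tfrac14),\quad\mu_4^c=(\tfrac12,\tfrac34).$$

The rewards and the generic perturbation are those for $h=0$. Let $h$ range over an interval in $[-g^2,g^2]$ on which $\nu^h$ stays generic and has the same efficient sets.

For all these $h$, we have $S=\{1,2\}$, $x_1^*=3/4$ and $x_2^*=1/4$. Section E.1 applies uniformly, with $q=2$ and $\sigma_3^2,\sigma_4^2=\sigma^2+o_g(1)$. With probability $1-o_g(1)$, the sign of the second cost coordinate of $\xi$ determines which outer arm is omitted.

*An upper bound on $\Gamma^*$.* At $g=0$, the optimal solutions are $(\frac34-t,\frac14-t,t,t)$ for $0\le t\le\frac14$. So $x_1'>3/8$ throughout a fixed neighbourhood of that instance. Values of $\eta_3,\eta_4$ that do not depend on $g$ therefore unlock $3/8=x_1^*/2$ of arm 1.

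Take $m=2$ and observe $Z_{1,1}$. The sign of its second cost coordinate predicts the omitted arm with probability $p+o_g(1)$, for a constant $p>1/2$. Put $p_i=p$ for the predicted arm and $p_i=1-p$ for the other. Raise $\eta$ to

$$\eta_i=(1+o_g(1))\,\frac{\sigma^2}{2g^2}\cdot\frac{\sqrt p+\sqrt{1-p}}{\sqrt{p_i}}.$$

By consequences 2 and 3, this vector lies in $G(S)$ and in $\frac12G(J)$ for both bases. Hence

$$\Gamma^*(\nu^h,b)\le\big[(\sqrt p+\sqrt{1-p})^2+o_g(1)\big]\sigma^2/g,\qquad(\sqrt p+\sqrt{1-p})^2<2.\tag{20}$$

*No policy achieves this for all $h$.* Fix a small $g$. Suppose a consistent policy has upper limit at most $\Gamma^*(\nu^h,b)$ for every $h$. Let $\tau$ be the time at which arm 2 completes $T/\ln T$ pulls. By Lemma 8, w.h.p. this time exists and arm 1 is pulled at most $x_1^*T+T^{2/3}$ times.

Take a generic alternative as in consequence 1. Under it, $S$ is inefficient and $x_1'>0$, so $x_2'=0$. By (12) and (13), w.h.p. arms 3 and 4 together receive at least

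$$N^*=(2-o_g(1))\sigma^2g^{-2}\ln T$$

pulls before $\tau$. Let $V_3,V_4$ be their counts among the first $N^*$ such pulls. W.h.p., these counts are determined by the following data:

- the first $x_1^*T+T^{2/3}$ entries of tape 1;
- the first $T/\ln T$ entries of tape 2;
- tapes 3 and 4, and the policy's private randomness.

Now draw $h$ uniformly from its interval. Tape 1 gives an estimate $\hat h=h+O_P(T^{-1/2})$. Redrawing the listed entries of tape 2 under $\hat h$ changes the joint law by $o(1)$ in total variation, because $(T/\ln T)(\hat h-h)^2\to0$ in probability.

After this replacement, the posterior of $\frac12+h$ given the data is a truncated Beta law. It is asymptotically normal and centered at the empirical mean. So, given the data, arm 1's contribution to the second cost coordinate of $\xi_T$ is asymptotically a centered Gaussian.

Arm 2's contribution comes, up to $o_P(1)$, from unread entries. It is asymptotically an independent centered Gaussian. Thus the sign of that coordinate is asymptotically a fair coin, independent of $(V_3,V_4)$.

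Let $X_T=(\Delta_3^JV_3+\Delta_4^JV_4)/\ln T$ with $J=J(\xi_T)$. This variable is bounded, and by Lemma 8 it is at most $\ell(n)/\ln T$ w.h.p. Averaged over $h$, its expectation has lower limit at least

$$(1-o_g(1))\cdot\tfrac12\cdot2g\cdot N^*/\ln T=(2-o_g(1))\sigma^2/g.$$

By the reverse Fatou lemma and Lemma 1, some $h$ has $\limsup_T\text{Regret}/\ln T\ge(2-o_g(1))\sigma^2/g$. For small $g$, this contradicts (20). □
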